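# COUNTEREXAMPLES AND SHARP TOLERANCE BOUNDS FOR A HYBRID PROJECTION METHOD WITH NONCONVEX CUTS

Claude

*Autonomous unpublished manuscript*

*The inertial hybrid projection method of Mouktonglang and Suparatulatorn uses the cuts $\|w_n-v\|\le\|z_n-v\|+\eta_n$. It was stated to converge to the solution nearest to the initial point whenever $\eta_n\to0$. These cuts need not be convex, and we show that the statement is false. We then study how much of it can be recovered. Suppose that there is no inertia, the solution set has an interior point, and a linear error bound holds on bounded sets. Then, for small $\|\eta\|_q$, the iterates converge to a solution within $O(\|\eta\|_q^{1/3})$ of the nearest one. This holds for $1\le q<2$ in every Hilbert space, and for $q=2$ in finite dimensions. A single half-plane shows that the exponent $1/3$ is optimal, and that no nonincreasing bound on the tolerances outside $\ell^2$ forces a small error. One inertial step can destroy the estimate.*

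**Keywords:** split common fixed point problem, hybrid projection method, nonconvex cut, tolerance, lower bound.

**MSC2020:** 47J25, 47H10, 65K10.

## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $I_1,I_2$ be finite index sets. Given operators $S_i$ on $\mathcal H_1$ and $T_j$ on $\mathcal H_2$, the split common fixed point problem (SCFPP) asks for a point of

$$\Omega:=\Big\{x\in\bigcap_{i\in I_1}Fix(S_i): Ax\in\bigcap_{j\in I_2}Fix(T_j)\Big\}.\tag{1}$$

The problem goes back to Censor and Segal [2]. Yao et al. [13] treated it by selection techniques.

Hybrid projection methods, due to Haugazeau [4] and to Nakajo and Takahashi [9], project the initial point $x_1$ onto outer approximations of the solution set. Mouktonglang and Suparatulatorn [8] combined such a method with selection, inertia and a tolerance $\eta_n\ge0$ in the cut

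$$C_n=\{v:\|w_n-v\|\le\|z_n-v\|+\eta_n\}.\tag{2}$$

Their Theorems 3.1 and 4.1 assert strong convergence to $\bar z:=P_\Omega x_1$ whenever $\eta_n\to0$. The proof obtains the convexity of $C_n$ from a lemma of Martinez-Yanes and Xu [7], but that lemma concerns squared norms. If $0<\eta_n<\|w_n-z_n\|$ and $\dim\mathcal H_1\ge2$, then $C_n$ is the nonconvex side of one sheet of a hyperboloid.

Nonsummable errors are known to be harmless in related methods. Kimura [6] and Ibaraki and Saejung [5] allowed them in the projections of the shrinking method. Recently, Uba [12] allowed them, together with bounded inertia, in cuts defined by squared norms or Bregman distances. Lower bounds on the speed of Haugazeau's method were given by Pang [10]. In Hilbert spaces all these methods have convex cuts. We know of no earlier analysis that takes the nonconvexity of (2) into account.

In this paper we interpret the projection as any nearest point, write $\|\eta\|_q=(\sum_n\eta_n^q)^{1/q}$, and prove the following.

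* For every choice of parameters in which the first inertial factor and the first tolerance are nonzero, the assertion of [8] fails for two half-planes (Example 3.1).
* Without inertia, under an interior point condition and an error bound, small tolerances move the limit by $O(\|\eta\|_q^{1/3})$. Here $1\le q<2$, or $q=2$ and $\dim\mathcal H_1<\infty$ (Theorem 3.1). The estimate fails with inertia (Example 3.2).
* For one half-plane and no inertia, the error can be of order $\|\eta\|_1^{1/3}$. Moreover, below every nonincreasing null sequence outside $\ell^2$ there are tolerances that cause an error greater than $\|x_1-\bar z\|/5$ (Corollary 4.1).

## 2. Preliminaries

This section collects the tools we need. Let $\mathcal H$ be a real Hilbert space, and let $B(p,\rho)$ denote a closed ball.

**Definition 2.1.** An operator $T$ on $\mathcal H$ is *demicontractive* with constant $k\in[0,1)$ if

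$$\langle x-Tx,x-x^*\rangle\ge\tfrac{1-k}{2}\|x-Tx\|^2\qquad(x\in\mathcal H,\ x^*\in Fix(T)).\tag{3}$$

We call $I-T$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

Put $W(x)=\{v:\langle x,v-x\rangle\ge0\}$. Then $v\in W(x)$ if and only if

$$\|v-x\|^2\le\|v\|^2-\|x\|^2,\tag{4}$$

with equality exactly when $\langle x,v-x\rangle=0$.

**Lemma 2.1.** [1] *For a nonempty closed convex set $C$, we have $z=P_C0$ if and only if $z\in C\subset W(z)$.*

The next lemma combines the sum rule for normal cones with Carathéodory's theorem for cones.

**Lemma 2.2.** [1] *Let $C$ be closed and convex, and let $F=\{y:\langle g_k,y\rangle\ge c_k,\ k\in J\}$, with $J$ finite, meet the interior of $C$. Then $v=P_{C\cap F}0$ can be written as $v=\nu+\sum\alpha_kg_k$, where $\langle\nu,y-v\rangle\ge0$ for all $y\in C$, and each term of the sum has $\alpha_k>0$ and $\langle g_k,v\rangle=c_k$. If $\dim\mathcal H=d<\infty$, at most $d$ terms are needed.*

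**Lemma 2.3.** *Let finitely many vectors satisfy $\|a_k\|\le L$ and $\langle a_k,a_l\rangle\ge\min\{\|a_k\|^2,\|a_l\|^2\}$. Let $b=\sum\alpha_ka_k$ with $\alpha_k\ge0$. Then*

$$\sum\alpha_k\|a_k\|^{1+s}\le(1+1/s)L^s\|b\|\qquad(s>0).$$

*If there are at most $d$ vectors, then $\sum\alpha_k\|a_k\|\le\sqrt d\,\|b\|$.*

*Proof.* Let $m(t)$ be the sum of the $\alpha_k$ with $\|a_k\|\ge t$. All terms in the expansion of $\|b\|^2$ are nonnegative, so $\|b\|\ge t\,m(t)$. Hence

$$\sum\alpha_k\|a_k\|^{1+s}=(1+s)\int_0^Lt^sm(t)\,dt\le(1+1/s)L^s\|b\|.$$

The second assertion follows from $\|b\|^2\ge\sum\alpha_k^2\|a_k\|^2$ and the Cauchy–Schwarz inequality. □

## 3. Main results

We keep the hypotheses of [8]. The $S_i$ and $T_j$ are demicontractive with constants $\beta$ and $\mu$, respectively, all $I-S_i$ and $I-T_j$ are demiclosed at zero, and the closed convex set $\Omega$ is nonempty. Define

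$$\operatorname{res}(x)^2=\max_{i\in I_1}\|x-S_ix\|^2+\max_{j\in I_2}\|(I-T_j)Ax\|^2 .$$

**Algorithm 3.1** [8]

**Initialization:** Take $x_0,x_1\in\mathcal H_1$, a bounded real sequence $\{\theta_n\}$, tolerances $0\le\eta_n\to0$ and $\gamma\in(0,\min\{1-\beta,1-\mu\})$. Put $Q_1=\mathcal H_1$.

**Step 1.** Put $z_n=x_n+\theta_n(x_n-x_{n-1})$ and select $i_n,j_n$ attaining the maxima in $\operatorname{res}(z_n)$.

**Step 2.** Put $y_n=z_n-S_{i_n}z_n+A^*(I-T_{j_n})Az_n$. Stop if $y_n=0$.

**Step 3.** Put $w_n=z_n-\gamma\operatorname{res}(z_n)^2\|y_n\|^{-2}y_n$.

**Step 4.** With $C_n$ as in (2), let $x_{n+1}$ be a point of $C_n\cap Q_n$ nearest to $x_1$. Put $Q_{n+1}=\{v\in Q_n:\langle x_1-x_{n+1},x_{n+1}-v\rangle\ge0\}$ and continue with $n+1$.

A *run* is any sequence generated in this way. It ends only if $y_n=0$ or $C_n\cap Q_n=\emptyset$.

From now on we place the origin at $x_1$. This makes $A$ affine, which affects none of the arguments. Then $Q_n=\bigcap_{k\le n}W(x_k)$ and $x_n=P_{Q_n}0$. Write

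$$r_n=\|w_n-z_n\|,\qquad e_n=(w_n-z_n)/r_n,\qquad\lambda_n=\eta_n/r_n .$$

Squaring (2) gives

$$C_n=\{z_n+u:\ \langle e_n,u\rangle+\lambda_n\|u\|\ge\tfrac12r_n(1-\lambda_n^2)\}.\tag{5}$$

Let $\chi=\min\{1-\beta,1-\mu\}/\gamma-1>0$. As in [8], inequality (3) yields $\langle y_n,z_n-v\rangle\ge\frac12\gamma(1+\chi)\operatorname{res}(z_n)^2$ for $v\in\Omega$. Also $\|y_n\|\le\sqrt{1+\|A\|^2}\operatorname{res}(z_n)$. Thus $y_n=0$ exactly when $z_n\in\Omega$, and otherwise

$$\langle e_n,v-z_n\rangle\ge\tfrac{1+\chi}2r_n\quad(v\in\Omega),\qquad\gamma\operatorname{res}(z_n)\le\sqrt{1+\|A\|^2}\;r_n.\tag{6}$$

In particular, $\Omega\subset C_n$. The difficulty is that $\Omega$ need not lie in $Q_{n+1}$.

**Lemma 3.1.**

1. *If $C_n\cap Q_n\neq\emptyset$, it contains a point of least norm.*
2. *If $v\in\Omega\cap Q_n$ and $v\notin Q_{n+1}$, then $\chi r_n^2<2\eta_n\|v-z_n\|$.*
3. *If $x_n\in C_n$, then $x_{n+1}=x_n$. Otherwise $u=x_{n+1}-z_n$ gives equality in (5). If $x_1\notin\Omega$, then no $x_n$ lies in $\Omega$.*
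4. *An infinite run either satisfies $\|x_n\|\to\infty$ or converges strongly to a point of $\Omega$.*

*Proof.* (1) Let $M$ be the span of $x_1,\dots,x_n,z_n,w_n$. The norm of $v$ and its membership in $C_n\cap Q_n$ depend only on $P_Mv$ and $\|v-P_Mv\|$. So it suffices to minimize over a closed subset of a finite-dimensional space.

(2) Choose a unit vector $f$ with $\langle f,x_{n+1}-z_n\rangle=\|x_{n+1}-z_n\|$. Replacing $\|u\|$ by $\langle f,u\rangle$ in (5) defines a closed convex set $H$ with $x_{n+1}\in H\subset C_n$. Hence $x_{n+1}=P_{H\cap Q_n}0$, and $H\cap Q_n\subset Q_{n+1}$ by Lemma 2.1. So $v\notin H$, and (6) gives $\frac{1+\chi}2r_n-\lambda_n\|v-z_n\|<\frac12r_n$.

(3) The first assertion holds because $x_n=P_{Q_n}0$. If $x_n\notin C_n$ and the inequality were strict, moving $x_{n+1}$ slightly towards $x_n$ would reduce its norm within $C_n\cap Q_n$. Equality gives $\langle e_n,x_{n+1}-z_n\rangle\le r_n/2$, so $x_{n+1}\notin\Omega$ by (6).

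(4) We use the argument for nested sets $Q_n$ from the monotone hybrid method [11]. By (4), $\|x_m-x_n\|^2\le\|x_m\|^2-\|x_n\|^2$ for $m\ge n$. So the norms are nondecreasing, and a bounded run converges to some $x^*$. Then $z_n\to x^*$ and $r_n\le2\|z_n-x_{n+1}\|+\eta_n\to0$. By (6) and demiclosedness, $x^*\in\Omega$. □

In all our examples, $\mathcal H_1=\mathcal H_2=\mathbb R^2$ with coordinates $(X,Y)$, $A=T_j=I$, $\beta=\mu=0$ and $x_1=0$. Thus $w_n=z_n+\gamma(S_{i_n}z_n-z_n)$.

**Example 3.1.** Let $\gamma\in(0,1)$ and $\theta_1\eta_1\ne0$, the other parameters being arbitrary. By scaling, assume $\eta_1=4$. Let $S_1,S_2$ be the projections onto

$$\{Y\ge6+8/\gamma\}\qquad\text{and}\qquad\{2Y-X\le9\},$$

and choose $x_0$ so that $z_1=(3,6)$. Then $w_1=(3,14)$ and $C_1=\{v:2(Y-6)+\|v-z_1\|\ge6\}$.

The point $g=(-3,6)$ belongs to $C_1$. Since $\|v-z_1\|\le(\|v-z_1\|^2+36)/12$, every $v\in C_1$ satisfies $\|v+g\|\ge2\|g\|$. Hence $x_2=g$ is the unique nearest point, and $Q_2=\{2Y-X\ge15\}$. All later iterates stay at distance at least $6/\sqrt5$ from the nonempty set $\Omega$, so they cannot converge to any solution.

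The problem in this example depends on $\eta_1$. We now fix the problem and let the tolerances be small. We use two conditions:

**(H1)** $\Omega$ has an interior point.

**(H2)** On each bounded set, $d(x,\Omega)\le\kappa\operatorname{res}(x)$ for some constant $\kappa$.

**Theorem 3.1.** *Assume (H1), (H2), $x_1\notin\Omega$ and $\theta_n=0$ for all $n$. Let $1\le q<2$, or let $q=2$ and $\dim\mathcal H_1<\infty$. There are $K,\varepsilon_0>0$, depending only on the problem, $x_1$, $\gamma$ and $q$, with the following property. If $\|\eta\|_q\le\varepsilon_0$, then every run is infinite and converges strongly to some $x^*\in\Omega$ with*

$$\|x^*-\bar z\|\le K\|\eta\|_q^{1/3}.$$

*Proof.* Put $\varepsilon=\|\eta\|_q$, $s=1/q-1/2$ and $D=\|\bar z\|$. Fix $B(p,\rho)\subset\Omega$. Lemma 2.1 gives $\langle\bar z,p-\bar z\rangle\ge\rho D$. Let $c_*=4\|p\|/(\rho D)$, and choose $0<\ell\le\min\{1,1/(8c_*)\}$ such that

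$$\langle x,p-x\rangle\ge\rho D/2\qquad\text{for }x\in G:=B(\bar z,\ell).$$

Choose $p'\neq\bar z$ on the segment $[\bar z,p]$ with $\|p'\|^2\le D^2+\ell^2$. Then $p'$ is interior to $\Omega$, $\|p'\|\le\|p\|$ and $\langle\bar z,p'-\bar z\rangle>0$.

Below, $c$ denotes positive constants that depend only on the problem, $x_1$, $\gamma$ and $q$. We choose $K\ge1$ in terms of these constants, and then $\varepsilon_0$ in terms of $K$.

When $p'\in Q_n$, define

$$v_n=P_{\Omega\cap Q_n}0,\qquad E_n=\|v_n\|^2-D^2,\qquad\delta_n=(\|v_n\|^2-\|x_n\|^2)^{1/2}.$$

The $E_n$ are nondecreasing and $E_1=0$. Also $\delta_n>0$, since $x_n\notin\Omega$. We prove by induction that $p'\in Q_n$ and $E_n\le K^2\varepsilon^{2/3}$.

Assume this for all $n<N$. By Lemma 3.1, $x_N$ exists. For $k<N$ we have $v_k\in C_k\cap Q_k$, so by (4)

$$\|x_{k+1}\|\le\|v_k\|\le\|p\|,\qquad\|x_{k+1}-x_k\|\le\delta_k,\qquad\|v_k-x_k\|\le\delta_k.\tag{7}$$

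By (H2) and (6), $d(x_k,\Omega)\le cr_k$. Therefore

$$\|x_k-\bar z\|^2+D^2-\|x_k\|^2=2\langle\bar z,\bar z-x_k\rangle\le2D\,d(x_k,\Omega)\le cr_k.\tag{8}$$

Call $k<N$ *critical* if $\chi r_k^2\le4\|p\|\eta_k$.

**Claim 1.** *If $k$ is critical, then $x_{k+1}\in G$. Moreover, $p'\in Q_N$ and $v_n\in G$ for $n\le N$.*

For critical $k$, (8) gives

$$\|x_k-\bar z\|^2+\delta_k^2\le K^2\varepsilon^{2/3}+c\sqrt\varepsilon .$$

By (7), a small $\varepsilon_0$ places $x_{k+1}$ so close to $\bar z$ that $x_{k+1}\in G$ and $p'\in W(x_{k+1})$. This proves $p'\in Q_N$ if $N-1$ is critical. Otherwise $p'\in Q_N$ follows from Lemma 3.1(2). Finally, $\|v_n-\bar z\|^2\le E_n\le\ell^2$.

Put $\omega=\sqrt{E_N}\le1$. It remains to show that $\omega\le c\varepsilon^{1/3}$, so we may assume $\omega^3>\varepsilon$.

**Claim 2.** *For each $n\le N$ there is a representation*

$$v_n=\nu_n+\sum\alpha_kx_{k+1},\qquad\langle\nu_n,y-v_n\rangle\ge0\quad(y\in\Omega),\tag{9}$$

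*in which each index satisfies $k<n$, $\alpha_k>0$, $\langle x_{k+1},v_n-x_{k+1}\rangle=0$ and $\chi r_k^2\le2\eta_k\|v_n-x_k\|$. With $\Lambda=\sum\alpha_k$,*

$$\|\nu_n\|+\Lambda\le c,\qquad\delta_n^2\le2\|\nu_n\|\,d(x_n,\Omega).\tag{10}$$

Let $J=\{k<n:\chi r_k^2\le2\eta_k\|v_n-x_k\|\}$ and $F=\bigcap_{k\in J}W(x_{k+1})$. Suppose that $y\in\Omega\cap F$ is close enough to $v_n$. Then $\chi r_k^2>2\eta_k\|y-x_k\|$ for all $k<n$ outside $J$. Induction with Lemma 3.1(2) shows that $y\in Q_n$.

Hence $v_n$ minimizes the norm locally, and therefore globally, on the convex set $\Omega\cap F$. Since $p'\in F$, Lemma 2.2 gives (9). In finite dimensions we take at most $\dim\mathcal H_1$ terms.

All indices in $J$ are critical. Taking the inner product of (9) with $p-v_n$ thus gives

$$\langle v_n,p-v_n\rangle\ge\rho\|\nu_n\|+\rho D\Lambda/2,$$

which proves the first bound in (10). Since $x_n\in W(x_{k+1})$, we have $\langle x_{k+1},v_n-x_n\rangle\le0$. Consequently

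$$\delta_n^2\le2\langle v_n,v_n-x_n\rangle\le2\langle\nu_n,v_n-x_n\rangle\le2\langle\nu_n,P_\Omega x_n-x_n\rangle,$$

which proves the second.

**Claim 3.** *Put $g_k=(\delta_k/\omega)^{1/(1+s)}$. If $n\le N$ and $E_n\ge\omega^2/2$, then some $k<n$ satisfies*

$$\|\nu_n\|\le cg_k^{1+s},\qquad E_n-E_k\le c\omega^2g_k^2,\qquad r_k^2\le c\eta_k\omega g_k.\tag{11}$$

For the indices in (9), put $a_k=v_n-x_{k+1}$ and $b=\sum\alpha_ka_k$. Then

$$\nu_n=(1-\Lambda)v_n+b,\qquad\|a_k\|^2=\|v_n\|^2-\|x_{k+1}\|^2 .$$

For $k<l$, (4) gives $\|a_k-a_l\|^2\le\|a_k\|^2-\|a_l\|^2$, that is, $\langle a_k,a_l\rangle\ge\|a_l\|^2$. So Lemma 2.3 applies to these vectors.

We test the inequality in (9) at $\bar z$, at $p$ and at $v_k$. Since

$$\langle v_n,v_n-\bar z\rangle=\tfrac12(E_n+\|v_n-\bar z\|^2)\ge\sqrt{E_n}\,\|v_n-\bar z\|,$$

the choice $y=\bar z$ gives $1-\Lambda\le\|b\|/\sqrt{E_n}$. Since $v_n\in G$, the choice $y=p$ gives $\Lambda-1\le c_*\|b\|$. Hence

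$$\|\nu_n\|\le c\|b\|/\omega.\tag{12}$$

In particular $b\neq0$, because $\nu_n\ne0$ by (10).

By Lemma 2.1 and (7),

$$0\le\langle v_n,v_n-v_k\rangle\le E_n-E_k\le\|a_k\|^2.$$

So the choice $y=v_k$ gives $\langle b,v_n-v_k\rangle\le c_*\|b\|\|a_k\|^2$. As $\|v_k-x_{k+1}\|\le2\delta_k$, it follows that

$$\langle b,a_k\rangle\le\|b\|\,(c_*\|a_k\|^2+2\delta_k).$$

Multiply by $\alpha_k$ and sum. Lemma 2.3 with exponent $2$ and $L=2\ell$ gives $c_*\sum\alpha_k\|a_k\|^2\le\|b\|/2$. We obtain

$$\|b\|\le4\sum\alpha_k\delta_k.\tag{13}$$

Next put $R_k=(\|v_n\|^2-\|x_k\|^2)^{1/2}$. By (4), (7) and Claim 2,

$$\max\{\|a_k\|,\delta_k\}\le R_k\le\|a_k\|+\delta_k,\qquad r_k^2\le c\eta_kR_k .$$

From (8) and $\eta_k\le\omega^3$ we get $R_k^2\le\omega^2+c\sqrt{\omega^3R_k}$, so $R_k\le c\omega$. Apply Lemma 2.3 with $L=c\omega$, using its second assertion if $s=0$. Together with (10) and (13), this yields

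$$\sum\alpha_k\big(\|b\|+\omega^{-s}\|a_k\|^{1+s}\big)\le c\|b\|\le c\sum\alpha_k\delta_k .$$

Thus some $k$ satisfies $\|b\|+\omega^{-s}\|a_k\|^{1+s}\le c\delta_k$. For this index $\|a_k\|\le c\omega g_k$. Also $\delta_k\le c\omega g_k$, because $g_k\le c$. Hence $R_k\le c\omega g_k$, and (11) follows with the help of (12).

**Claim 4.** $\omega\le c\varepsilon^{1/3}$.

Starting from $n_0=N$, apply Claim 3 repeatedly. This gives $n_0>n_1>\dots>n_M$, where we stop as soon as $E_{n_M}<\omega^2/2$. Put

$$G_i=g_{n_i}\ \ (1\le i\le M),\qquad G_{M+1}=1,\qquad\Sigma=\sum_{i=1}^MG_i^2 .$$

Summing the middle inequality in (11) gives $\Sigma\ge1/c$.

For $1\le i\le M$, (10) gives $\delta_{n_i}^4\le c\|\nu_{n_i}\|^2r_{n_i}^2$. Insert (11), using $\|\nu_{n_M}\|\le c$ when $i=M$. The result is

$$G_i^{3+4s}\le c\,G_{i+1}^{2+2s}\,\eta_{n_i}/\omega^3 .$$

With $\vartheta=(2+2s)/(3+4s)$ and $q=2/(1+2s)$, this reads

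$$G_i^2\le c\,(G_{i+1}^2)^{\vartheta}\big((\eta_{n_i}/\omega^3)^q\big)^{1-\vartheta}.$$

The $n_i$ are distinct, so Hölder's inequality gives $\Sigma\le c(\Sigma+1)^\vartheta(\varepsilon/\omega^3)^{q(1-\vartheta)}$. Since $\Sigma\ge1/c$, we conclude that $\varepsilon/\omega^3\ge1/c$. This proves Claim 4.

Taking $K$ at least as large as the constant in Claim 4 completes the induction. The run is infinite, and $\|x_n\|^2\le D^2+K^2\varepsilon^{2/3}$. By Lemma 3.1(4) it converges to some $x^*\in\Omega$, and

$$\|x^*-\bar z\|^2\le\|x^*\|^2-D^2\le K^2\varepsilon^{2/3}.\qquad\square$$

The assumption $\theta_n=0$ cannot be replaced by $0\le\theta_n<1$.

**Example 3.2.** Let $\gamma=9/10$ and $\Omega=\{X\ge0,\ Y\ge36\}$, so that $\bar z=(0,36)$. Put $x_2=(16,16)$ and $x_3=(9,26)$. Use a single operator $S$, equal to $P_\Omega$ except that

$$Sx_k=x_k+\tfrac2\gamma\big(P_{W(x_{k+1})}x_k-x_k\big),\qquad k=1,2.$$

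At these two points, (3) with constant $0$ requires $\gamma\langle x_{k+1},v-x_k\rangle\ge\langle x_{k+1},x_{k+1}-x_k\rangle$ for all $v\in\Omega$. This holds because $576\gamma\ge512$ and $376\gamma\ge197$. Demiclosedness, (H1) and (H2) are clear.

For small $\varepsilon>0$ take $\theta_3=1-\varepsilon$ and $\eta_3=27\varepsilon/5$, and let all other $\theta_n,\eta_n$ vanish. Then $C_k=W(x_{k+1})$ for $k=1,2$, so the algorithm does generate $x_2$ and $x_3$. Next, $z_3=(2+7\varepsilon,36-10\varepsilon)$ and $\lambda_3=3/5$. As $\varepsilon\to0$, the inequality in (5) tends to one that describes the set

$$\{3X+4Y\ge150\}\cup\{4Y-3X\ge138\}.$$

The point of least norm in the first half-plane is $(18,24)$. It has norm $30$ and lies in $Q_3$. Points of $Q_3\subset\{X+Y\ge32\}$ in the second half-plane have $Y>33$. For each $t>1$, the point $t(18,24)$ lies in $C_3\cap Q_3$ when $\varepsilon$ is small.

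It follows that $x_4\to(18,24)$, and so $d(\bar z,W(x_4))\to6/5$. Thus, for one fixed problem, a single arbitrarily small tolerance keeps all $x_n$ with $n\ge4$ at distance greater than $1$ from $\bar z$.

## 4. Multiple-sets split feasibility problem

The multiple-sets split feasibility problem is the case $S_i=P_{U_i}$, $T_j=P_{V_j}$ of (1), where the $U_i$ and $V_j$ are closed convex sets. Here Slater's condition is enough for (H1) and (H2), by a classical argument (cf. [3]).

**Lemma 4.1.** *If $B(p,\rho)\subset\bigcap U_i$ and $B(Ap,\rho)\subset\bigcap V_j$ for some $p$ and $\rho>0$, then (H1) and (H2) hold.*

*Proof.* Clearly $p$ is interior to $\Omega$. Let $g=\operatorname{res}(x)>0$. The point $x'=(\rho x+gp)/(\rho+g)$ is a convex combination of $P_{U_i}x$ and $p+\rho(x-P_{U_i}x)/g$, so $x'\in U_i$. Likewise $Ax'\in V_j$. Hence $d(x,\Omega)\le g\|x-p\|/\rho$. □

We now show that Theorem 3.1 is sharp for a single half-plane. For the rest of this section,

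$$\Omega=U_1=\{Y\ge1\},\qquad x_1=0,\qquad\bar z=e:=(0,1),\qquad\theta_n=0,\qquad\gamma\in(0,1).$$

Put $h(x)=1-\langle e,x\rangle$. Then $h(x_n)>0$, $e_n=e$ and $r_n=\gamma h(x_n)$.

If $x=\|x\|(\sin\phi,\cos\phi)\ne0$, call $\phi$ the *angle* of $x$ and put $\tau(x)=(\cos\phi,-\sin\phi)$. Let $\phi_n$ be the angle of $x_n$. For $u\in Q_n-x_n$ write $u=\xi x_n/\|x_n\|+\zeta\tau(x_n)$. Then

$$\xi\ge0,\qquad\langle e,u\rangle=\xi\cos\phi_n-\zeta\sin\phi_n.\tag{14}$$

**Lemma 4.2.** *Let $\phi_n\in[0,\pi/2)$, $\iota\in\{-1,1\}$, $t>0$ and $x^+=x_n+\iota t\,\tau(x_n)\in Q_n$. Suppose that*

$$(\lambda_n-\iota\sin\phi_n)\,t=\tfrac12r_n(1-\lambda_n^2),\tag{15}$$

*and that some $M\ge0$ satisfies*

$$Mt<(\lambda_n-\sin\phi_n)\|x_n\|,\qquad\langle e,u\rangle\le M\xi-\iota\|u\|\sin\phi_n\quad(u\in Q_n-x_n).\tag{16}$$

*Then $x_{n+1}=x^+$ if $\phi_n>0$, and $x_{n+1}=x_n\pm t\,\tau(x_n)$ if $\phi_n=0$.*

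*Proof.* By (15), $x^+\in C_n$. Put $l=\lambda_n-\iota\sin\phi_n>0$. If $x_n+u\in C_n\cap Q_n$, then (5), (15) and (16) give $lt\le l\|u\|+M\xi$. Therefore

$$\|x_n+u\|^2-\|x^+\|^2=2\xi\|x_n\|+\|u\|^2-t^2\ge(\|u\|-t)^2+2\xi(\|x_n\|-Mt/l).$$

So $x^+$ is a nearest point, and every nearest point has $\xi=0$ and $\|u\|=t$. For such $u$, (5) and (16) force $\langle e,u\rangle=-\iota t\sin\phi_n$. This determines $u$ when $\phi_n>0$. □

In the following construction, each step towards $\bar z$ leaves behind a constraint in $Q_n$. That constraint makes the far side of the next hyperbola the nearer one to $x_1$, and the iterates drift away from $\bar z$.

**Theorem 4.1.** *For the half-plane problem, let $0<\delta\le1/20$ and let $m$ satisfy $h_0:=(1-\gamma/2)^{m-1}\le\delta^2$. There are an integer $N>m$ and tolerances $\eta_1,\dots,\eta_{N-1}$ such that*

$$N-m\le\frac{10^6\delta^4}{(\gamma h_0)^2},\qquad\eta_n=0\ \ (n<m),\qquad\eta_n\le302\gamma\delta h_0\ \ (m\le n<N),$$

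*and, whatever the later tolerances are, every run is infinite and satisfies $\|x_n-\bar z\|\ge\delta$ for all $n\ge N$.*

*Proof.* The exact steps give $x_m=(0,1-h_0)$. Put $a=\gamma h_0/(300\delta)\le\delta/300$. Let $b_0$ be the point of angle $2a$ on the line $Y=1-h_0$. Given $b_j$ on this line with angle $\psi_j\in[2a,2\delta)$, define

$$b_j'=b_j-\|b_j\|\tan a\;\tau(b_j),\qquad b_{j+1}=b_j'+\|b_j'\|\sin a\,\frac{\sin\psi_j}{\sin(\psi_j-a)}\,\tau(b_j').$$

The point $b_j'$ has angle $\psi_j-a$ and norm $\|b_j\|/\cos a$. The two changes of height cancel. So $b_{j+1}$ lies on the same line, and it is to the right of $b_j$ because its norm is larger. Moreover,

$$1+\tan^2\psi_j=\|b_j\|^2/(1-h_0)^2\ge1+ja^2 .$$

Let $J$ be the first index with $\psi_J\ge2\delta$, and put $N=m+1+2J$. Then $J\le1+5\delta^2/a^2$. Hence $N-m\le11\delta^2/a^2$, which gives the stated bound. We steer the run along the path

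$$x_m,\ b_0,\ b_0',\ b_1,\ b_1',\ \dots,\ b_J .$$

**Claim 1.** *Each point of this path lies in $W(x)$ for every earlier iterate $x$.*

This is clear for $b_0$. All nonzero points up to $b_j$ have angles in $[0,\psi_j]$, so they have nonnegative inner product with $-\tau(b_j)$. Thus the assertion passes from $b_j$ to $b_j'$. The same points have nonnegative inner product with $b_{j+1}-b_j$, which is a positive multiple of $(1,0)$. Finally, $b_{j+1}$ lies on the boundary of $W(b_j')$.

**Claim 2.** *Suitable tolerances $\eta_n\le302\gamma\delta h_0$ force the run to follow this path or its mirror image.*

The quotient of sines above lies in $[1,2]$. Each step starts from a point $x$ with angle in $[0,2\delta)$, with $1-h_0\le\|x\|\le1.01$ and with $h_0/2\le h(x)\le h_0$. Its length $t$ lies in $[a/2,3a]$. For the bound on $h$, note that $h_0-h(b_j')\le6a\delta\le h_0/50$.

Regard (15) as an equation for $\lambda_n$. At $\lambda_n=12\delta$, its left side is at most $42\delta a=0.14\gamma h_0$, while its right side is at least $0.16\gamma h_0$. At $\lambda_n=1$ the left side is the larger. So there is a root $\lambda_n\in(12\delta,1)$. It satisfies $(\lambda_n-2\delta)a/2\le\gamma h_0/2$, whence $\lambda_n\le302\delta$. Put $\eta_n=\lambda_nr_n$.

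It remains to check (16), where $\lambda_n-\sin\phi_n>10\delta$. For the steps from $x_m$ and from $b_j$, (14) allows $M=1$, and $t/\|x_n\|\le\tan2a<10\delta$.

For the step from $b_j'$, the constraint $W(b_j)$ gives $\zeta\ge-\xi\cot a$. Hence

$$\|u\|\le\xi+|\zeta|\le\zeta+(1+2\cot a)\xi .$$

By (14) we may take $M=2+4\delta/a$. Then $Mt/\|x_n\|\le4a+8\delta<10\delta$. Lemma 4.2 and the symmetry of the problem prove the claim.

By symmetry, assume that the run follows the path itself.

**Claim 3.** *The run is infinite, and $x_n$ has abscissa at least $\delta$ for $n\ge N$.*

Write $b_J=(X_J,1-h_0)$, so that $X_J\ge2\delta(1-h_0)$. A point $(X,Y)\in W(b_J)$ with $Y<1$ satisfies

$$X\ge X_J-h_0(1-h_0)/X_J\ge2\delta(1-\delta^2)-\delta/2\ge\delta .$$

So every iterate either lies on the segment $[0,e)$ or has positive abscissa. Consequently each $Q_n$ contains $(X,1)$ for large $X$, and $\Omega\cap Q_n\neq\emptyset$. By Lemma 3.1, the run never ends. □

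Next we show that any nonincreasing tail outside $\ell^2$ turns this deviation, however small, into an error of fixed size.

**Theorem 4.2.** *Continue the tolerances of Theorem 4.1 by any nonincreasing null sequence $\{\eta_n\}_{n\ge N}$ with $\sum\eta_n^2=\infty$. Then every run satisfies*

$$\lim_{n\to\infty}\|x_n-\bar z\|\in(1/5,\infty].$$

*Proof.* As above, we may assume $\phi_n\in[0,\pi/2)$ for $n\ge2$. If the run is unbounded, Lemma 3.1(4) gives the result. Otherwise it converges to a point $x^*=(\tan\phi,1)$ with $\phi>0$, and $\|x^*-\bar z\|>\sin\phi$. Suppose, for a contradiction, that $\sigma:=\sin\phi\le1/5$. Put

$$\tau=\tau(x^*),\qquad d_n=x_{n+1}-x_n,\qquad s_n=r_n-\eta_n .$$

If $s_n\le0$, then $d_n=0$. Since $r_n>0$ and $\eta_n\to0$, there is $n_0\ge N$ with $s_{n_0}>0$. Whenever $n\ge N$ and $s_n>0$, Lemma 3.1(3) gives

$$\langle e,d_n\rangle+\lambda_n\|d_n\|=\tfrac12(1+\lambda_n)s_n.\tag{17}$$

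Hence $\langle e,d_n\rangle\le s_n/2\le\|d_n\|$, and

$$s_{n+1}\ge s_n-\gamma\langle e,d_n\rangle\ge s_n/2.\tag{18}$$

So $s_n>0$ for all $n\ge n_0$. By (4), $\sum_{n\ge n_0}s_n^2\le4\sum\|d_n\|^2<\infty$, and therefore $\inf_{n\ge n_0}s_n/\eta_n=0$.

From now on, $n$ runs through the infinitely many indices for which $s_{n+1}/\eta_{n+1}<s_k/\eta_k$ whenever $n_0\le k\le n$. We pass to subsequences freely. Since the tolerances are nonincreasing,

$$s_{n+1}<s_k\quad\text{and}\quad h(x_{n+1})<h(x_k)\qquad(n_0\le k\le n).\tag{19}$$

Also $s_{n+1}/\eta_{n+1}\to0$. By (18) and (19), $\lambda_{n-1}\to1$, $\lambda_n\to1$ and $s_{n-1}/s_n\in[1/2,2]$.

For $k\in\{n-1,n\}$ let $\Gamma_k=\{v\in Q_k:\|v\|=\|x_{k+1}\|\}$.

**Claim 1.** *If $v\in\Gamma_k$, then $(v-x_k)/s_k$ is bounded, and its limit points have the form $B\tau$ with $|B|-\sigma B\le1$.*

The segment $[x_k,v)$ lies in $Q_k$, and its points have norm less than $\|x_{k+1}\|$. So it misses $C_k$, and $u=v-x_k$ satisfies

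$$\langle e,u\rangle+\lambda_k\|u\|\le s_k .$$

With (14), this gives $\|u\|=O(s_k)$. It remains to show that $\langle x_k,u\rangle=o(s_k)$.

Define $\omega_i\in(0,\pi/2)$ by $\cos\omega_i=\|x_i\|/\|x_{k+1}\|$. In terms of angles, $\Gamma_k$ is the interval $\bigcap_{2\le i\le k}[\phi_i-\omega_i,\phi_i+\omega_i]$. For $i\le j$, the inclusion $x_j\in W(x_i)$ gives $|\phi_i-\phi_j|\le\omega_i$. So the length of the interval is, for some $i$ and $j$,

$$\phi_i-\phi_j+\omega_i+\omega_j\ge\omega_{\max\{i,j\}}\ge\omega_k .$$

Hence $\omega_k=O(s_k)$, and

$$0\le2\langle x_k,u\rangle\le\|x_{k+1}\|^2-\|x_k\|^2=\|x_{k+1}\|^2\sin^2\omega_k=O(s_k^2).$$

**Claim 2.** *With $t=1/(1+\sigma)\ge5/6$, we have $d_n/s_n\to-t\tau$ and $d_{n-1}/s_n\to-t'\tau$, where $t'=t\lim s_{n-1}/s_n\ge t^2$.*

By Claim 1 and (17), $d_k/s_k$ tends to $\tau/(1-\sigma)$ or to $-\tau/(1+\sigma)$. By (18), $\liminf s_{k+1}/s_k$ is then at least

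$$1+\frac{\gamma\sigma}{1-\sigma}\qquad\text{or}\qquad1-\frac{\gamma\sigma}{1+\sigma},$$

respectively. The first number exceeds $1$. So does the product of the two, which equals $(1-(1-\gamma)^2\sigma^2)/(1-\sigma^2)$. Since $s_{n+1}<s_{n-1}$, the second alternative holds for both $k=n-1$ and $k=n$. Finally, $\lim s_{n-1}/s_n\ge\liminf s_{n+1}/s_n\ge t$.

Let $f_n$ be the endpoint of $\Gamma_n$ with the larger angle. By Claim 1, $(f_n-x_n)/s_n\to B\tau$ with $|B|\le1/(1-\sigma)\le5/4$. For some $k=k(n)\le n$,

$$f_n=x_k+L_n\tau(x_k),\qquad L_n=(\|x_{n+1}\|^2-\|x_k\|^2)^{1/2}.$$

**Claim 3.** *The equality $k(n)=n$ cannot hold infinitely often.*

Suppose that it does. Then $(\|x_{n+1}\|^2-\|x_n\|^2)/s_n^2\to B^2$. Fix $\vartheta\in(t'/(t+t'),1)$. By Claim 2 and (5), the point $(1-\vartheta)x_{n-1}+\vartheta x_{n+1}$ lies in $C_{n-1}\cap Q_{n-1}$ for large $n$. Thus

$$\|x_n\|^2\le(1-\vartheta)\|x_{n-1}\|^2+\vartheta\|x_{n+1}\|^2-\vartheta(1-\vartheta)\|x_{n+1}-x_{n-1}\|^2 .$$

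Use $\|x_{n-1}\|^2\le\|x_n\|^2-\|d_{n-1}\|^2$, divide by $s_n^2$ and pass to the limit. This gives

$$\vartheta B^2\ge(1-\vartheta)t'^2+\vartheta(1-\vartheta)(t+t')^2 .$$

Letting $\vartheta\downarrow t'/(t+t')$, we get $B^2\ge t^2+2tt'\ge50/27>25/16$, a contradiction.

**Claim 4.** *The inequality $k(n)<n$ cannot hold infinitely often.*

Suppose that it does. We have $h(f_n)-h(x_k)=L_n\sin\phi_k\ge0$, so $0<h(x_k)\le h(f_n)\to0$. Hence $k\to\infty$, $\sin\phi_k\to\sigma$ and $\tau(x_k)\to\tau$. By (19),

$$L_n\sin\phi_k<h(f_n)-h(x_{n+1})=(\sigma(B+t)+o(1))s_n .$$

Put $\alpha=t+t'$ and $\alpha'=B+t$. Then $L_n/s_n\to L\le\alpha'$. Two applications of (4) give

$$\|x_{n+1}-x_{n-1}\|^2+\|x_{n-1}-x_k\|^2\le L_n^2 .$$

In the limit this becomes $\alpha^2+(L+\alpha-\alpha')^2\le L^2$, that is,

$$\alpha^2+(\alpha'-\alpha)^2\le2L(\alpha'-\alpha).$$

This forces $\alpha'>\alpha$, and then $L\le\alpha'$ yields $2\alpha^2\le\alpha'^2$. However, $\alpha\ge55/36$ and $\alpha'\le2/(1-\sigma^2)\le75/36$, while $2\cdot55^2>75^2$.

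Claims 3 and 4 together contradict $k(n)\le n$. Hence $\sigma>1/5$. □

**Corollary 4.1.** *For the half-plane problem without inertia and any $\gamma\in(0,1)$, the following hold.*

1. *There is $c>0$ such that, for every small $\varepsilon>0$, some finitely supported $\eta$ with $\|\eta\|_1\le\varepsilon$ makes every run converge to a point at distance at least $c\varepsilon^{1/3}$ from $\bar z$.*
2. *Let $\{\varepsilon_n\}$ be a nonincreasing null sequence with $\sum\varepsilon_n^2=\infty$. There are tolerances $0\le\eta_n\le\varepsilon_n$, with $\eta_n=\varepsilon_n$ for all large $n$, such that every run satisfies $\lim\|x_n-\bar z\|>1/5$.*

*In particular, the exponent $1/3$ in Theorem 3.1 cannot be increased for any $q\ge1$, and the theorem fails for every $q>2$.*

*Proof.* (1) In Theorem 4.1 choose $m$ with $\delta^2/2<h_0\le\delta^2$, and put $\eta_n=0$ for $n\ge N$. Then $\|\eta\|_1\le604\cdot10^6\delta^3/\gamma$, and we choose $\delta$ so that this bound equals $\varepsilon$. By Lemma 3.1(2), the nonempty set $\Omega\cap Q_N$ lies in every $Q_n$. So the run is bounded, and it converges.

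(2) Take $\delta=\sqrt{h_0}$. Then $N-m\le M_0:=\lfloor10^6/\gamma^2\rfloor$, and the tolerances before step $N$ are at most $302(1-\gamma/2)^{3(m-1)/2}$. Since $\{\varepsilon_n\}\notin\ell^2$, this bound is at most $\varepsilon_{m+M_0}$ for infinitely many $m$. Choose a large such $m$, put $\eta_n=\varepsilon_n$ for $n\ge N$, and apply Theorem 4.2.

For the last assertion, use $\|\eta\|_q\le\|\eta\|_1$ in (1), and take $\varepsilon_n=\varepsilon/\sqrt n$ in (2). □

## 5. Conclusions

With the cuts (2), the condition $\eta_n\to0$ does not make Algorithm 3.1 converge to $P_\Omega x_1$. Without inertia and under (H1) and (H2), small tolerances cause an error of at most cube-root order. For this class of problems in finite dimensions, both the exponent $1/3$ and the threshold $\ell^2$ are sharp. Whether Theorem 3.1 holds for $q=2$ in infinite dimensions remains open.

The conclusion of [8] can be restored in two ways. By Lemma 3.1, every infinite run converges to $\bar z$ if $2\eta_n\|\bar z-z_n\|\le\chi r_n^2$ for all $n$, and in particular if $\eta_n\equiv0$. Alternatively, one can replace (2) by the half-space $\{v:\|w_n-v\|^2\le\|z_n-v\|^2+\eta_n\}$, to which the argument of [8] applies.

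## REFERENCES

[1] *H. H. Bauschke and P. L. Combettes*, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[2] *Y. Censor and A. Segal*, The split common fixed point problem for directed operators, J. Convex Anal., **16** (2009), 587-600.

[3] *L. G. Gubin, B. T. Polyak and E. V. Raik*, The method of projections for finding the common point of convex sets, USSR Comput. Math. Math. Phys., **7** (1967), 1-24.

[4] *Y. Haugazeau*, Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thèse, Université de Paris, 1968.

[5] *T. Ibaraki and S. Saejung*, On shrinking projection method for cutter type mappings with nonsummable errors, J. Inequal. Appl., **2023** (2023), Article 92.

[6] *Y. Kimura*, Approximation of a common fixed point of a finite family of nonexpansive mappings with nonsummable errors in a Hilbert space, J. Nonlinear Convex Anal., **15** (2014), 429-436.

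[7] *C. Martinez-Yanes and H. K. Xu*, Strong convergence of the CQ method for fixed point iteration processes, Nonlinear Anal., **64** (2006), 2400-2411.

[8] *T. Mouktonglang and R. Suparatulatorn*, Inertial hybrid projection methods with selection techniques for split common fixed point problems in Hilbert spaces, U.P.B. Sci. Bull. Ser. A, **84** (2022).

[9] *K. Nakajo and W. Takahashi*, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, J. Math. Anal. Appl., **279** (2003), 372-379.

[10] *C. H. J. Pang*, First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247 (2015).

[11] *Y. Su and X. Qin*, Monotone CQ iteration processes for nonexpansive semigroups and maximal monotone operators, Nonlinear Anal., **68** (2008), 3657-3664.

[12] *M. O. Uba*, Perturbation-resilient inertial Krasnosel'skiĭ-type hybrid retractions for generalized nonexpansive mappings, arXiv:2606.00528 (2026).

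[13] *Y. Yao, B. Guo and L. J. Zhu*, Approximation methods with selection techniques for the split common fixed points problem, J. Nonlinear Convex Anal., **21** (2020), 441-450.
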